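# On the Consistency of Multi-Label Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many convex surrogate losses for multi-label learning are inconsistent, and this is commonly read as a verdict on the algorithms that minimize them. We study what it implies for offset-free kernel machines in dimension $d$, when both the regularization parameter and a non-negative, non-increasing radial kernel can be tuned. For convex surrogates that are smooth near the origin and constant on fully tied scores, there are three possibilities, apart from borderline cases caused by ties. If the surrogate is consistent, then a sample size independent of $d$ suffices whenever the label probabilities are a fixed continuous function of a fixed number of features. If only its linearization at the origin is consistent, the machine is still universally consistent. However, for some smooth function of two features it needs $e^{\Omega(d)}$ examples, and its worst-case regret on $m$ examples has order between $m^{-1/(d+1)}$ and $m^{-1/(d+2)}$. If neither is consistent, no tuning is universally consistent. The lower bounds use discrete instance distributions and hold even for oracle tuning. In particular, offset-free Rank-SVM and max-margin Markov networks with pairwise potentials can be tuned to be universally consistent, whereas Rank-SVM with a non-uniform label-correlation prior cannot.

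**Keywords:** Multi-Label Learning, Surrogate Loss, Universal Consistency, Kernel Methods, Curse of Dimensionality, Label Correlation

## 1. Introduction

A multi-label learner assigns several labels to one instance, and is judged by a discrete criterion such as ranking loss or hamming loss. Training usually replaces the criterion with a convex surrogate. Well-known examples are Rank-SVM (Elisseeff and Weston, 2002), max-margin Markov networks (Taskar et al., 2004), and the method of Hariharan et al. (2010), which uses prior knowledge of label correlations.

Gao and Zhou (2013) asked whether the risks of the functions learned in this way converge to the Bayes risk. They characterized the surrogates for which optimal surrogate risk forces optimal risk, and showed that most popular choices fail the test. A practical algorithm, however, minimizes a regularized objective whose parameters are selected for the target criterion, so it need not approach the optimal surrogate risk. Their question therefore remains for the algorithms themselves. Can an algorithm reach the Bayes risk with an inconsistent surrogate, and at what cost? This paper answers it for kernel machines.

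### 1.1. Our Contributions

We consider offset-free machines with non-negative, non-increasing radial kernels, and non-negative convex surrogates that are smooth near the origin. Besides consistency, we use a second pointwise condition, *tangent consistency*, which concerns only the gradient of the surrogate at the origin. For surrogates that are constant on fully tied scores, and outside the borderline cases described in Section 3, we prove two equivalences.

- The machine can be tuned to be universally consistent if and only if the surrogate is consistent or tangent consistent.
- The machine can be tuned to learn tasks with a fixed number of relevant features at a sample size independent of the dimension if and only if the surrogate is consistent.

For these algorithms, surrogate consistency is thus the condition for avoiding the curse of dimensionality. The main work lies in the lower bounds. They use discrete instance distributions, and allow the kernel and the regularization parameter to be chosen with knowledge of both the sample and the distribution.

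For partial ranking loss with at least three labels, the usual pairwise surrogates give universally consistent machines that suffer from the curse of dimensionality. A label-correlation prior makes them inconsistent under every tuning, unless it declares all pairs of labels equally correlated.

For hamming loss, max-margin Markov networks with pairwise potentials can be tuned to be universally consistent, and they suffer from the curse once some label has three neighbors. Two label-powerset methods, with at least three labels, are inconsistent under every tuning. Both become universally consistent under a prediction rule that Gao and Zhou (2013) proposed for future study.

### 1.2. Related Work

Surrogate consistency was characterized for binary classification by Bartlett et al. (2006), and for multi-class learning by Zhang (2004) and Tewari and Bartlett (2007). In multi-label learning, Dembczyński et al. (2012) and Mao et al. (2024) gave consistent surrogates with regret bounds. Nowak-Vila et al. (2022) and Fei and Luo (2026) studied when max-margin losses are consistent. These results concern losses rather than tuned algorithms. Struminsky et al. (2018) and Wu et al. (2021) proved guarantees for inconsistent surrogates, but not convergence to the Bayes risk for all distributions.

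Steinwart (2005) established universal consistency of binary kernel classifiers. Glasmachers (2010) claimed it for the Crammer–Singer machine and withdrew the claim in an erratum. The closest work is that of Doğan et al. (2016), who showed by examples that consistency of a loss and universal consistency of a machine are different properties. We give a general criterion and quantify the difference.

Our upper bounds combine known ideas. Strong regularization turns a support vector machine into a kernel averaging rule (Hastie et al., 2004; van Rooyen et al., 2015). Regularized linear losses can be consistent for ranking (Duchi et al., 2010; Gao and Zhou, 2013). We also use stability (Bousquet and Elisseeff, 2002) and the covering argument of Devroye and Krzyżak (1989). The geometry of our exponential lower bound is an instance of hubness (Radovanović et al., 2010).

### 1.3. Organization

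Section 2 fixes the setting and Section 3 gives the general results. Sections 4 and 5 apply them to ranking loss and hamming loss. The lemmas are proved in Section 6, and Section 7 lists open questions.

## 2. Preliminaries

Let $\mathcal X$ be the unit ball of $\mathbb R^d$ with $d\ge2$, and let $\mathcal Y=\{+1,-1\}^q$. We write $x^{(j)}$ for a coordinate of $x$ and $|\cdot|$ for the Euclidean norm. Let $\Lambda$ be the simplex of distributions on $\mathcal Y$. For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, let $p(x)\in\Lambda$ be the conditional label distribution.

A criterion consists of a finite set $\mathcal T$ of at least two predictions and a loss $\ell(a,y)\ge0$. Put $\ell(a,p)=\sum_yp_y\ell(a,y)$. A score vector $f\in\mathbb R^K$ is decoded through fixed vectors $c_a\in\mathbb R^K$. Define
$$B(p)=\arg\min_{a\in\mathcal T}\ell(a,p),\qquad M(f)=\arg\max_{a\in\mathcal T}\langle c_a,f\rangle .$$
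The prediction is drawn uniformly from $M(f)$. This covers sorting, taking signs, and maximizing over label sets. We assume that no prediction is redundant: each $a$ satisfies $M(f)=\{a\}$ for some $f$, and $B(p^a)=\{a\}$ for some $p^a\in\Lambda$.

The conditional regret and the regret are
$$r(p,f)=\frac1{|M(f)|}\sum_{a\in M(f)}\ell(a,p)-\min_a\ell(a,p),\qquad \mathrm{Reg}(f)=\mathbb E_x\,r(p(x),f(x)).$$
The Bayes scores form the non-empty cone $\mathcal A(p)=\{f:M(f)\subseteq B(p)\}$. For each fixed $p$, the conditional regret is bounded away from zero outside $\mathcal A(p)$.

For a surrogate $\Psi:\mathbb R^K\times\mathcal Y\to[0,\infty)$, let
$$W(p,f)=\sum_yp_y\Psi(f,y),\qquad W^*(p)=\inf_fW(p,f),\qquad R_\Psi(f)=\mathbb E\,\Psi(f(x),y).$$

**Definition 1.** *A surrogate is regular if each $\Psi(\cdot,y)$ is convex and has a $\beta$-Lipschitz gradient on some ball around the origin. It is tie-neutral if $\Psi(f,y)=\Psi(0,y)$ whenever $M(f)=\mathcal T$. It is polyhedral if each $\Psi(\cdot,y)$ is a maximum of finitely many affine functions.*

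All surrogates in this paper are regular. Tie-neutrality is used only for lower bounds.

Let $\mathcal K$ be the set of positive semi-definite kernels $k(x,x')=\kappa(|x-x'|)$ on $\mathcal X$ with $\kappa$ non-negative, non-increasing and $\kappa(0)=1$. It contains the Gaussian kernels $k_\sigma=\exp(-|x-x'|^2/2\sigma^2)$, the Laplace and Matérn kernels of all bandwidths, and their mixtures. Given an i.i.d. sample $(x_i,y_i)_{i\le m}$, a kernel $k\in\mathcal K$ with Hilbert space $\mathcal H_k$, and $\lambda>0$, the *kernel machine* returns
$$\hat f=\arg\min_{f\in\mathcal H_k^K}\ \frac1m\sum_{i=1}^m\Psi(f(x_i),y_i)+\frac\lambda2\|f\|^2 .$$
Put $\Psi_0=\max_y\Psi(0,y)$. Optimality and comparison with the zero function give
$$\lambda\hat f(x)=\frac1m\sum_{i=1}^mk(x,x_i)s_i,\qquad s_i\in-\partial\Psi(\hat f(x_i),y_i),\qquad |\hat f(x)|\le\sqrt{2\Psi_0/\lambda}.\tag{1}$$

A *tuning* is a choice of $(k,\lambda)$, which may depend on $m$, $d$ and the sample. It is *universally consistent* if $\mathbb E\,\mathrm{Reg}(\hat f)\to0$ for every $\mathcal D$. Our lower bounds concern the oracle regret
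$$\mathrm{Reg}^*_m=\inf_{k\in\mathcal K,\ \lambda>0}\mathrm{Reg}(\hat f),$$
so they apply to every tuning.

A *link* is a continuous map $\pi:\mathbb R^s\to\Lambda$. For $d\ge s$, let $\mathcal P_d(\pi)$ be the class of distributions with $p(x)=\pi(x^{(1)},\dots,x^{(s)})$ and an arbitrary instance distribution. A tuning is *dimension-free* if, for every link,
$$\lim_{m\to\infty}\ \sup_d\ \sup_{\mathcal D\in\mathcal P_d(\pi)}\mathbb E\,\mathrm{Reg}(\hat f)=0 .$$

## 3. Consistency of Kernel Machines

The first notion below is the multi-label consistency of Gao and Zhou (2013).

**Definition 2.** *The surrogate $\Psi$ is consistent if $\inf_{f\notin\mathcal A(p)}W(p,f)>W^*(p)$ for every $p\in\Lambda$. It is strictly inconsistent if some $p_0\in\Lambda$ satisfies one of the following:*

*(a) $\inf_{f\in\mathcal A(p_0)}W(p_0,f)>W^*(p_0)$;*

*(b) $\Psi$ is polyhedral and no minimizer of $W(p_0,\cdot)$ lies in $\mathcal A(p_0)$.*

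Define the linear map $g:\mathbb R^{\mathcal Y}\to\mathbb R^K$ by $g(p)=-\sum_yp_y\nabla\Psi(0,y)$.

**Definition 3.** *The surrogate $\Psi$ is tangent consistent if $M(g(p))\subseteq B(p)$ for every $p\in\Lambda$. It is strictly tangent inconsistent if $M(g(p_1))\cap B(p_1)=\emptyset$ for some $p_1\in\Lambda$.*

Our main results are the following three theorems.

**Theorem 4.** *If $\Psi$ is consistent, then some data-independent tuning with Gaussian kernels is both universally consistent and dimension-free.*

**Theorem 5.** *If $\Psi$ is tangent consistent, then the Gaussian kernel with $\sigma=m^{-1/(d+2)}$ and $\lambda=m$ is universally consistent. If $p(\cdot)$ is Lipschitz, then $\mathbb E\,\mathrm{Reg}(\hat f)\le Cm^{-1/(d+2)}$, where $C$ depends on $\mathcal D$ only through $d$ and the Lipschitz constant.*

**Theorem 6.** *Let $\Psi$ be tie-neutral and strictly inconsistent. There are a $C^\infty$ link $\pi:\mathbb R^2\to\Lambda$ and constants $c,m_0>0$, all independent of $d$, such that the following hold.*

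1. *If $m_0\le m\le e^{(d-2)/32}/(2|\mathcal T|)$, then $\mathbb E\,\mathrm{Reg}^*_m\ge c$ for some $\mathcal D\in\mathcal P_d(\pi)$.*
2. *If $\Psi$ is tangent consistent, then for each $d$ there is $c_d>0$ such that, for all large $m$, some $\mathcal D\in\mathcal P_d(\pi)$ has $\mathbb E\,\mathrm{Reg}^*_m\ge c_d\,m^{-1/(d+1)}$.*
3. *If $\Psi$ is strictly tangent inconsistent, then for each $d$ there is a distribution with $\liminf_m\mathrm{Reg}^*_m>0$ almost surely.*

*The distributions in all three parts have finite support.*

Call $\Psi$ *borderline* if it satisfies neither alternative of Definition 2, or neither alternative of Definition 3. In such cases the surrogate or its gradient ties right and wrong predictions. The theorems immediately give:

**Corollary 7.** *Let $\Psi$ be tie-neutral and not borderline. A dimension-free tuning exists if and only if $\Psi$ is consistent. A universally consistent tuning exists if and only if $\Psi$ is consistent or tangent consistent.*

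Some exclusion of this kind is necessary. Take hamming loss with $q=2$, $K=3$ and $c_a=(a_1,a_2,a_1a_2)$, and let $\Psi$ be the sum of the hinge losses of the first two scores. It is inconsistent because the third score is free. The machine nevertheless sets that score to zero and behaves as in Theorem 4.

### 3.1. Upper Bounds

**Proof of Theorem 4:** Gao and Zhou (2013, Lemmas 5 and 6) prove two facts. First, $W^*$ is continuous. Second, if $\Psi$ is consistent, then for each $\epsilon>0$ there is $\delta>0$ such that $r(p,f)\ge\epsilon$ implies $W(p,f)-W^*(p)\ge\delta$. Hence, for every distribution,
$$\mathrm{Reg}(f)\le\epsilon+\frac{\max\ell}{\delta}\big(R_\Psi(f)-\mathbb E\,W^*(p(x))\big),$$
and it suffices to control the excess surrogate risk.

Let $G_\lambda$ be a Lipschitz constant of $\Psi$ on the ball of radius $\sqrt{2\Psi_0/\lambda}$. The objective is $\lambda$-strongly convex, so replacing one example moves $\hat f$ by at most $2G_\lambda/(\lambda m)$ in norm. Exchanging a training example with a test example gives, for every $f\in\mathcal H_k^K$,
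$$\mathbb E\,R_\Psi(\hat f)\le R_\Psi(f)+\frac\lambda2\|f\|^2+\frac{2G_\lambda^2}{\lambda m}.\tag{2}$$
Let $\lambda\to0$ so slowly that the last term vanishes, and set $\sigma=\ln(1/\lambda)$.

Fix $\epsilon'>0$. Each $p\in\Lambda$ has a neighborhood on which a single score vector is $\epsilon'$-optimal for $W$. A partition of unity and convexity give a continuous $F:\Lambda\to\mathbb R^K$ with $W(p,F(p))\le W^*(p)+\epsilon'$.

Given a link, approximate $F\circ\pi$ uniformly on $[-1,1]^s$ by a polynomial $P$, so closely that $P$ has excess surrogate risk at most $2\epsilon'$ on every $\mathcal P_d(\pi)$. Put $f(x)=P(x)e^{-|x|^2/2\sigma^2}$. The power series of the Gaussian kernel shows that, for a multi-index $j$, the function $x^je^{-|x|^2/2\sigma^2}$ has norm at most $\sigma^{|j|}\sqrt{j!}$. Therefore $\lambda\|f\|^2\to0$ and $f\to P$ uniformly, at speeds independent of $d$. By Eqn. (2), the tuning is dimension-free.

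For an arbitrary distribution, approximate the bounded function $F(p(x))$ in $L_1$ by continuous functions with the same bound, and these uniformly by polynomials. The same argument gives universal consistency. □

The next lemma is proved in Section 6.1.

**Lemma 8.** *Let $\Psi$ be tangent consistent.*

1. *There is a constant $C$ with $r(p,f)\le C|f-g(p)|$ for all $p$ and $f$.*
2. *There are predictions $a\ne b$, a full-support $p^\circ\in\Lambda$ and a vector $v$ with $p^\circ\pm v\in\Lambda$ such that $B(p^\circ+tv)=\{a\}$ and $B(p^\circ-tv)=\{b\}$ for $0<t\le1$. At these distributions every non-Bayes score has conditional regret at least a positive constant times $t$. Moreover, $\tau:=\langle c_a-c_b,g(v)\rangle>0$.*

**Proof of Theorem 5:** Let $\nu$ be the instance distribution and put $u(x)=g(p(x))$. Define
$$J(x)=\int k_\sigma(x,x')\,d\nu(x'),\qquad Tu(x)=\frac1{J(x)}\int k_\sigma(x,x')u(x')\,d\nu(x').$$
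Partition $\mathbb R^d$ into cubes of diameter $\sigma$. On each cube $I$ we have $J\ge e^{-1/2}\nu(I)$. Summing over the cubes gives
$$\int\frac{d\nu}J\le C\sigma^{-d},\qquad \sup_{x'}\int\frac{|x-x'|^jk_\sigma(x,x')}{J(x)}\,d\nu(x)\le C\sigma^j\quad(j=0,1),$$
where $C$ depends only on $d$. Thus $T$ is bounded on $L_1(\nu)$ uniformly in $\sigma$, and $\|Tu-u\|_{L_1}=O(\sigma)$ when $u$ is Lipschitz. Since Lipschitz functions are dense, $\|Tu-u\|_{L_1}\to0$ in general.

By Eqn. (1) with $\lambda=m$, for large $m$ we have $|s_i+\nabla\Psi(0,y_i)|\le\beta\sqrt{2\Psi_0/m}$. The average
$$-\frac1{mJ(x)}\sum_ik_\sigma(x,x_i)\nabla\Psi(0,y_i)$$
has mean $Tu(x)$. Its variance is $O(1/(mJ(x)))$ because $k_\sigma^2\le k_\sigma$. Consequently,
$$\mathbb E\,\|\lambda\hat f/J-u\|_{L_1}\le\|Tu-u\|_{L_1}+O\big((m\sigma^d)^{-1/2}\big)+O(m^{-1/2}).$$
Positive rescaling does not change predictions, so both claims follow from Lemma 8. □

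### 3.2. Lower Bounds

The idea is to put most of the probability on one instance at which the surrogate is wrong. Predicting correctly there requires strong regularization, and the machine then acts on the remaining instances almost as an averaging rule.

Throughout this subsection $\Psi$ is tie-neutral and strictly inconsistent at $p_0$. For a point $x$, let $w_x\in\mathbb R^{\mathcal Y}$ list the sample frequencies of the pairs $(x,y)$, and put $\alpha(x)=\frac1m\sum_{i:x_i=x}s_i$. The following lemma is proved in Section 6.2.

**Lemma 9.** *There are positive constants $\lambda_0,G,\gamma$ and $\rho_0\le\min\{\gamma/4,1/2\}$, independent of $d$ and $m$, with the following property. Suppose that $\|w_o-p_0\|_1\le2\rho_0$ at some point $o$, and that a tuning gives $\hat f(o)\in\mathcal A(p_0)$. Then $\lambda\ge\lambda_0$ and $|s_i|\le G$ for all $i$. Furthermore, there is $a^*\in\mathcal T$ such that $a^*\notin M(\hat f(x))$ whenever*
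$$\frac1m\sum_{i:x_i\ne o}k(x,x_i)<\gamma\,k(x,o).\tag{3}$$

Fix the *anchor* $o=(1/2,0,\dots,0)$ and distinct numbers $t_a\in(1/2,5/8]$ for $a\in\mathcal T$. Choose a $C^\infty$ link with $\pi(1/2,0)=p_0$ and $\pi(t_a,0)=p^a$. If $\Psi$ is tangent consistent, require in addition that
$$\pi(t,t')=p^\circ+\operatorname{sgn}(t')\,t\,v\qquad\text{for }|t|\le\tfrac14,\ |t'|\ge\tfrac14 .$$
The prescribed regions are separated and $\Lambda$ is convex, so a partition of unity provides such a link.

**Proof of Theorem 6, Part 1:** By Hoeffding's inequality, a vector in $\{\pm1\}^{d-2}$ has cosine above $1/4$ with at most a fraction $e^{-(d-2)/32}$ of the cube. Greedy selection and rescaling therefore give $2m|\mathcal T|$ vectors $z$ of norm $1/2$ with pairwise cosines at most $1/4$.

Assign $2m$ of them to each $a\in\mathcal T$, and call the corresponding points $(t_a,0,z)$ points of type $a$. Give the anchor probability $1-\rho_0$, spread the rest uniformly over these points, and draw labels according to $\pi$. Two of these points have squared distance at least $3/8$. Their squared distance to the anchor is at most $17/64<3/8$.

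For a suitable $m_0$ and all $m\ge m_0$, the event $\|w_o-p_0\|_1\le2\rho_0$ has probability at least $1/2$. On this event, at most a fraction $2\rho_0<\gamma$ of the sample lies off the anchor. Consider any tuning. If $\hat f(o)\notin\mathcal A(p_0)$, its regret is at least a constant.

Otherwise take $a^*$ from Lemma 9, and let $x$ be an unsampled point of type $a^*$. Then $k(x,x_i)\le k(x,o)$ for every $i$. Either Eqn. (3) holds, or $k(x,o)=0$ and $\hat f(x)=0$. In both cases $\hat f(x)\notin\mathcal A(p^{a^*})$. Such points have total probability at least $\rho_0/(2|\mathcal T|)$, which proves the claim. □

Parts 2 and 3 share one construction. For $\rho\le\rho_0$, give the anchor probability $1-\rho$ and conditional distribution $p_0$. Give each *probe* $o_a=(t_a,0,\dots,0)$ probability $\rho^2/|\mathcal T|$ and conditional distribution $p^a$. Put the remaining probability $\rho-\rho^2$ on a finite set $U\subseteq\{x:x^{(1)}\le1/4\}$.

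Let $\mathcal E$ be the event that $\|w_o-p_0\|_1\le2\rho$ and at most a fraction $2\rho^2$ of the sample lies on the probes. Its probability does not depend on $U$ and tends to one. A tuning *passes* if $\hat f$ is a Bayes score at the anchor and at every probe. Any other tuning has regret at least a positive constant depending on $\rho$. The next lemma is proved in Section 6.3.

**Lemma 10.** *There is a constant $C_1$, independent of $\rho$, $m$ and $U$, such that on $\mathcal E$ every passing tuning satisfies $\lambda\ge\lambda_0$ and, for all $x\in U$,*
$$\Big|\lambda\hat f(x)-\sum_{x'\in U}k(x,x')\alpha(x')\Big|\le C_1\rho^2,\qquad|\hat f(x)|\le C_1\rho .$$

We always take $\rho$ so small that $\nabla\Psi$ is $\beta$-Lipschitz on the ball of radius $C_1\rho$.

**Proof of Theorem 6, Part 3:** Let $U=\{0\}$, with conditional distribution $p_1$. Almost surely, $\mathcal E$ holds for all large $m$ and $w_0\to(\rho-\rho^2)p_1$. For all large $m$ and every passing tuning, Lemma 10 gives $\alpha(0)=g(w_0)+O(\rho^2)$, and hence
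$$\lambda\hat f(0)/\rho=g(p_1)+O(\rho).$$
Every vector $f$ close enough to $g(p_1)$ has $M(f)\subseteq M(g(p_1))$. For a small fixed $\rho$, every passing tuning therefore errs at $0$. All tunings thus have regret bounded away from zero. □

For Part 2, the non-linearity of $\Psi$ and the influence of the anchor may be much larger than the regret we seek to detect. We cancel them by comparing mirror images. Write $\bar x$ for $x$ with its second coordinate negated. This reflection fixes the anchor and the probes.

Given constants $H\ge1$ and $c'>0$, put
$$n=\lfloor c'm^{1/(d+1)}\rfloor,\qquad\mu=\frac{\rho-\rho^2}{2(1+H)n^{d-1}},\qquad h=(m\mu)^{-1/2}.$$
Choose $c'$, depending on $\rho$, $H$ and $d$, so that $2hn\sqrt d\le1/8$. Then $h=\Theta(m^{-1/(d+1)})$.

Let $z$ range over a cubic grid in $\mathbb R^{d-1}$ with $n^{d-1}$ points, spacing $2h$, and one corner at $(1/2,0,\dots,0)$. Let $P$ consist of the *light* points $x_z=(h,z)$, each of probability $\mu$, and the *heavy* points $(-h,z)$, each of probability $H\mu$. Take $U=P\cup\bar P$, with equal probabilities at mirror images and labels drawn according to $\pi$. Every distance within $P$ is smaller than every distance between $P$ and $\bar P$.

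The Bayes prediction is $a$ at $x_z$ and $b$ at $\bar x_z$, while the adjacent heavy points have the opposite Bayes predictions. For $x\in P$, put $\delta_x=w_x-w_{\bar x}$ and
$$Q(x)=\langle c_a-c_b,g(\delta_x)\rangle+\theta\big(\|\delta_x\|_1+h\|w_{\bar x}\|_1\big),\qquad\theta=\frac\tau{2\|v\|_1+1}.$$
The next lemma, proved in Section 6.4, concerns only the sample.

**Lemma 11.** *There are positive constants $H,c_0,C_2$, independent of $\rho$, such that the following holds for each fixed $\rho$, all large $m$ and every $z$. With probability at least $c_0$,*
$$\sum_{x\in P}\|\delta_x\|_1\le C_2\rho h\quad\text{and}\quad\sum_{x\in P}\big(k(x_z,x)-k(x_z,\bar x)\big)Q(x)\le0\ \text{ for all }k\in\mathcal K.\tag{4}$$

**Proof of Theorem 6, Part 2:** Let $\mathcal E_z$ be the intersection of $\mathcal E$ with the event in Eqn. (4). For large $m$ it has probability at least $c_0/2$. On $\mathcal E_z$, consider a passing tuning. By Eqn. (1) and symmetry, each $x'\in P$ satisfies
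$$\lambda\big(\hat f(x')-\hat f(\bar x')\big)=\sum_{x\in P}\big(k(x',x)-k(x',\bar x)\big)\big(\alpha(x)-\alpha(\bar x)\big),\tag{5}$$
and the kernel differences lie in $[0,1]$.

Let $\Delta=\max_{x\in P}|\hat f(x)-\hat f(\bar x)|$. On $U$ we have $\alpha(x)=-\sum_yw_{x,y}\nabla\Psi(\hat f(x),y)$. Writing $w_x=\delta_x+w_{\bar x}$ and using Lemma 10 gives
$$|\alpha(x)-\alpha(\bar x)-g(\delta_x)|\le\beta C_1\rho\|\delta_x\|_1+\beta\Delta\|w_{\bar x}\|_1.\tag{6}$$
Eqns. (4)–(6) imply $\lambda_0\Delta\le C\rho h+2\beta\rho\Delta$, with $C$ independent of $\rho$ and $m$. If $\rho\le\lambda_0/(4\beta)$, it follows that $\Delta\le2C\rho h/\lambda_0$.

Substitute this into Eqn. (6). For a sufficiently small fixed $\rho$, we obtain
$$\langle c_a-c_b,\alpha(x)-\alpha(\bar x)\rangle\le Q(x)\qquad\text{for all }x\in P.$$
Eqns. (4) and (5) now give $\langle c_a-c_b,\hat f(x_z)-\hat f(\bar x_z)\rangle\le0$. Bayes scores at both $x_z$ and $\bar x_z$ would make this quantity positive. Hence every passing tuning errs at one of these two points.

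By Lemma 8, every passing tuning has regret at least a positive constant times $h\mu\sum_zI[\mathcal E_z]$. This quantity is at most $h$, which tends to zero, so for large $m$ the same bound holds for tunings that do not pass. Taking expectations gives
$$\mathbb E\,\mathrm{Reg}^*_m=\Omega(h\mu n^{d-1})=\Omega(m^{-1/(d+1)}).\qquad\square$$

The dependence of this exponent on $d$ is caused by the surrogate. Consider hamming loss with the consistent surrogate $\sum_i(1-y_if_i)^2$. For a $C^\infty$ link, its minimizer $\mathbb E[y\mid x]$ lies in the Hilbert space of the Laplace kernel, which is a Sobolev space. Eqn. (2) with $\lambda=m^{-1/3}$ then gives squared error $O(m^{-1/3})$, and so regret $O(m^{-1/6})$, in every fixed dimension.

## 4. Consistency w.r.t. Ranking Loss

Let $\mathcal T$ be the set of orderings of the labels. Let $\ell(a,y)$ be a penalty $\omega_y>0$ times the number of pairs in which an irrelevant label precedes a relevant one. Take $K=q$, and let $c_a$ assign the values $q,\dots,1$ in the order $a$. Then $M(f)$ consists of the orderings that sort $f$, and uniform tie-breaking gives exactly the partial ranking loss. By Gao and Zhou (2013, Lemma 7 and Eqn. (6)), the Bayes orderings are those that sort
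$$\eta_i(p)=\sum_{y:y_i=+1}p_y\omega_y .$$
Distributions on single-label sets show that no ordering is redundant.

We consider the pairwise surrogate
$$\Psi(f,y)=\omega_y\sum_{y_i<y_j}\phi(f_j-f_i).\tag{7}$$
Call $\phi$ *standard* if it is convex and non-negative, has a Lipschitz derivative near $0$ with $\phi'(0)<0$, and is either differentiable or polyhedral. The hinge, exponential, logistic, least square and squared hinge losses are standard. The hinge loss gives offset-free Rank-SVM.

A label-correlation prior is a positive definite matrix $\Sigma$ with unit diagonal. It replaces $\|f\|^2$ by $\sum_{i,j}(\Sigma^{-1})_{ij}\langle f_i,f_j\rangle$. The substitution $f=\Sigma^{1/2}\tilde f$ reduces this machine to the one in Section 2. It preserves Definitions 1 and 2, and replaces $g(p)$ by $\Sigma g(p)$ in Definition 3.

**Theorem 12.** *Let $q\ge3$ and let $\phi$ be standard. For every prior $\Sigma$, the machine with the surrogate of Eqn. (7) satisfies Part 1 of Theorem 6. It has a universally consistent tuning if and only if all off-diagonal entries of $\Sigma$ are equal. In that case, which includes $\Sigma=I$, the bounds of Theorem 5 and of Part 2 of Theorem 6 apply.*

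**Proof:** The surrogate is invariant under common shifts of the scores, so it is tie-neutral. We first prove strict inconsistency, using label sets from the counterexamples of Gao and Zhou (2013).

Let $p_y\omega_y$ be proportional to $1+\epsilon$, $1$ and $1$ on the label sets $\{1\}$, $\{2,\dots,q\}$ and $\{1,2\}$. Then $\eta_1>\eta_2$, so Bayes scores have $f_1>f_2$. Averaging the last $q-2$ scores and shifting does not increase $W$ or change $f_1-f_2$. We may therefore set those scores to zero. The conditional risk is then proportional to $V+\epsilon V_1$, where
$$V=\phi(f_1-f_2)+\phi(f_2-f_1)+(q-2)\big(2\phi(f_1)+\phi(-f_1)+\phi(f_2)\big)$$
and $V_1=\phi(f_1-f_2)+(q-2)\phi(f_1)\ge0$. The function $V$ is coercive, because $\phi(t)+\phi(-t)\to\infty$ as $|t|\to\infty$.

Suppose that a minimizer of $V$ has $f_1\ge f_2$. Optimality gives a subgradient $e\ge0$ of $\phi(t)+\phi(-t)$ at $f_1-f_2$, and subgradients $e_1,e_2,e_3$ of $\phi$ at $f_1,f_2,-f_1$, with
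$$e=(q-2)e_2,\qquad e+(q-2)(2e_1-e_3)=0 .$$
Thus $e_2\ge0$, which forces $f_2>0$ and hence $e_3<0$. It follows that $e_1<0\le e_2$. This is possible only if $f_1=f_2$ and $\phi$ has a kink there.

If $\phi$ is differentiable, we conclude that $\min_{f_1\ge f_2}V>\min V$, and condition (a) holds for small $\epsilon$. If $\phi$ is polyhedral, no minimizer of $V$ has $f_1>f_2$. In this case $V$ grows at least linearly with the distance from its minimizers, and $V_1$ is Lipschitz. For small $\epsilon$, every minimizer of $V+\epsilon V_1$ therefore minimizes $V$, and condition (b) holds.

Next, differentiation gives
$$g(p)_i=|\phi'(0)|\Big(q\,\eta_i(p)-\sum_j\eta_j(p)\Big).$$
Every non-zero $u\in\mathbf 1^\perp$ is a positive multiple of some $g(p)$, as distributions on single-label sets show. If the off-diagonal entries of $\Sigma$ are equal, then $\Sigma$ acts on $\mathbf 1^\perp$ as a positive scalar. Tangent consistency follows.

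Otherwise, let $\Pi$ be the projection onto $\mathbf 1^\perp$, and let $b_{ij}$ be the difference of the $i$th and $j$th coordinate vectors. If every $b_{ij}$ were an eigenvector of $\Pi\Sigma\Pi$, its eigenvalue would be $1-\Sigma_{ij}$. Since $b_{ij}$ and $b_{ij'}$ are not orthogonal, all these eigenvalues would coincide, contrary to assumption.

Hence $b_{ij}$ and $\Pi\Sigma b_{ij}$ are linearly independent for some $i\ne j$. There is then $u\in\mathbf 1^\perp$ with $u_i>u_j$ and $(\Sigma u)_i<(\Sigma u)_j$. This is strict tangent inconsistency, and Part 3 of Theorem 6 completes the proof. □

In contrast, the univariate surrogate $\omega_y\sum_i\phi(y_if_i)$ is consistent for the exponential and logistic losses (Dembczyński et al., 2012). Theorem 4 applies to it under every prior.

## 5. Consistency w.r.t. Hamming Loss

Here $\mathcal T=\mathcal Y$ and $\ell(a,y)=d_H(a,y)/q$, where $d_H$ counts disagreements. A prediction is Bayes if it agrees in sign with every non-zero $\mathbb E_p[y_i]$. For scores $F_y$ of the label sets, the max-margin surrogate is
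$$\Psi=\max_{y'\in\mathcal Y}\big(d_H(y',y)+F_{y'}-F_y\big).\tag{8}$$
Near the origin the maximizer is $y'=-y$, so $\Psi=q+F_{-y}-F_y$ there. In particular, this surrogate is regular.

### 5.1. Max-Margin Markov Networks

Given a graph on the labels, let $c_y$ list all $y_i$, together with $y_iy_j$ for each edge $ij$. Put $F_y=\langle c_y,f\rangle$.

**Theorem 13.** *For every graph, the machine with the surrogate of Eqn. (8) satisfies Theorem 5, and so has a universally consistent tuning. If some label has at least three neighbors, it also satisfies Parts 1 and 2 of Theorem 6.*

**Proof:** We have $g(p)=\mathbb E_p[c_y-c_{-y}]$. Its label coordinates are $2\mathbb E_p[y_i]$ and its edge coordinates vanish, so the surrogate is tangent consistent. It is tie-neutral because only $f=0$ ties all predictions.

Suppose that label $4$ is adjacent to labels $1,2,3$. Give probability $5/21$ to each of $\{1\},\{2\},\{3\}$, and $2/7$ to $y^+=\{1,2,3,4\}$. The unique Bayes prediction is $\{1,2,3\}$.

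Let $j(y)$ count the relevant labels among the first three. Take $F_y=1-j(y)$ when $y_4=-1$, and $F_y=-1-N(3-j(y))$ when $y_4=+1$. Subtract $N$ for each relevant label beyond the fourth. Up to a constant, these scores belong to the model. For large $N$ the loss is $2$ at each of the three singletons and $6$ at $y^+$. Hence $W^*\le22/7$.

Now take any Bayes score vector. Let $A_j$ be the average score of the $j$-element subsets of $\{1,2,3\}$, and shift all scores so that $A_1=0$. Put $t=F_{y^+}$. The model has no cubic term, so $A_0+3A_2=A_3$. Since $A_3\ge A_2$, we get $A_0\ge-2A_2$.

The average loss at the three singletons is at least both $3+A_2$ and $3+t$. The loss at $y^+$ is at least both $4-2A_2-t$ and $3-t$. Therefore
$$W\ge\tfrac37(3+A_2)+\tfrac27(3+t)+\tfrac3{14}(4-2A_2-t)+\tfrac1{14}(3-t)=\tfrac{45}{14}>\tfrac{22}7 .$$
Condition (a) of Definition 2 holds, and the theorem follows. □

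Without edges, Eqn. (8) equals $\sum_i\max(0,1-2y_if_i)$, which is consistent (Gao and Zhou, 2013, Theorem 32). Theorem 4 therefore covers this loss under every label-correlation prior, which is the setting of Hariharan et al. (2010).

### 5.2. Label-Powerset Methods

Now take $K=2^q$ and $F_y=f_y$. Besides Eqn. (8), consider the pairwise comparison surrogate
$$\Psi(f,y)=\sum_{y'\ne y}\phi(f_y-f_{y'}),\tag{9}$$
where $\phi$ is standard and non-increasing. The usual rule predicts $\arg\max_yf_y$. Gao and Zhou (2013, Section 5.1) suggested studying instead
$$\hat y_i=\operatorname{sgn}\Big(\sum_yy_if_y\Big),\tag{10}$$
which corresponds to $c_a=(\langle a,y\rangle)_{y\in\mathcal Y}$.

**Theorem 14.** *Let $q\ge3$, and take the surrogate of Eqn. (8) or Eqn. (9). With the argmax rule, no tuning is universally consistent. With the rule of Eqn. (10), the tuning of Theorem 5 is universally consistent.*

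**Proof:** For the two surrogates, respectively,
$$g(p)_y=p_y-p_{-y}\qquad\text{and}\qquad g(p)_y=|\phi'(0)|(2^qp_y-1).$$
In both cases $\sum_yy_ig(p)_y$ is a positive multiple of $\mathbb E_p[y_i]$. This proves the second claim.

Under the argmax rule both surrogates are tie-neutral. Let $p$ give probability $3/10$ to each of $\{1\},\{2\},\{3\}$, and $1/10$ to $\{1,2,3\}$. The unique Bayes prediction is the empty set, whereas $g(p)_{\{1\}}>g(p)_\emptyset$. Both surrogates are thus strictly tangent inconsistent. By Part 3 of Theorem 6, it remains to prove strict inconsistency.

For Eqn. (8), give score $0$ to the four sets in the support and $-q$ to all others. This shows $W^*(p)\le2$. For any scores, the losses at two distinct singletons sum to at least $4$. For Bayes scores, the loss at $\{1,2,3\}$ is at least $3$. Thus $W\ge21/10$ on $\mathcal A(p)$.

For Eqn. (9), mix $p$ with a small amount of the uniform distribution. Then $W(p,\cdot)$ is coercive modulo shifts, and still $p_{\{1\}}>p_\emptyset$. By Gao and Zhou (2013, Lemma 28), every minimizer has $f_y\ge f_{y'}$ whenever $p_y>p_{y'}$. This gives condition (b) for polyhedral $\phi$.

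For differentiable $\phi$, a minimizer cannot have $f_{\{1\}}=f_\emptyset$ either. The two corresponding partial derivatives would differ by
$$(p_{\{1\}}-p_\emptyset)\sum_y\phi'(f_\emptyset-f_y)<0 .$$
Coercivity now gives condition (a). □

## 6. Proofs of Lemmas

Put $\Gamma=\max_{a,b}|c_a-c_b|$.

### 6.1. Proof of Lemma 8

Fix $a$ and $b$, and consider the polytope $\{p\in\Lambda:b\in M(g(p))\}$. On it $b$ is Bayes, and the linear functions $\ell(a,p)-\ell(b,p)$ and $\langle c_b-c_a,g(p)\rangle$ are non-negative. By tangent consistency, the first vanishes wherever the second does. Checking the finitely many vertices shows that the first is at most a constant times the second. If $a\in M(f)$, the second is at most $\langle c_b-c_a,g(p)-f\rangle\le\Gamma|f-g(p)|$. This proves Part 1.

The functions $\ell(a,\cdot)$ are distinct because no prediction is redundant. Choose a full-support $p'$ at which all their values differ, and a full-support $p''$ with a different unique Bayes prediction. On the segment between them, these affine functions coincide at only finitely many points. At some interior point $p^\circ$ the minimizer changes, say between $a$ and $b$. A short vector $v$ along the segment gives the stated Bayes sets.

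For $a'\ne a$, the excess loss of $a'$ at $p^\circ+tv$ is affine in $t\in[0,1]$, non-negative at $0$ and positive at $1$. It is thus at least a positive constant times $t$. The same holds on the other side. Finally, tangent consistency gives
$$\langle c_a-c_b,g(p^\circ+v)\rangle>0>\langle c_a-c_b,g(p^\circ-v)\rangle,$$
so $\tau>0$. □

### 6.2. Proof of Lemma 9

Write $f=\hat f(o)$. At most a fraction $2\rho_0$ of the sample lies off $o$. For each $y$, average the $s_i$ over the examples $(o,y)$. If there are none, choose any element of $-\partial\Psi(f,y)$. Weighting these vectors by $p_0$ gives $u\in-\partial W(p_0,f)$. If $G$ bounds all the subgradients involved, then
$$|\alpha(o)-u|\le2\rho_0G,\qquad|\alpha(o)-\lambda f|\le2\rho_0G.\tag{11}$$

*Step 1: $\lambda$ is bounded below.* Under condition (a), choose $f^\circ$ with $W(p_0,f^\circ)<\inf_{\mathcal A(p_0)}W(p_0,\cdot)$. Let $N$ bound $\Psi$ on the segment from $0$ to $f^\circ$, and let $p_{\min}$ be the least positive entry of $p_0$. Comparing $\hat f$ with $k(\cdot,o)f^\circ$ gives
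$$(1-2\rho_0/p_{\min})\,W(p_0,f)\le W(p_0,f^\circ)+4\rho_0N+\lambda|f^\circ|^2/2 .$$
If $\rho_0$ and $\lambda$ are both small, this contradicts $f\in\mathcal A(p_0)$.

Under condition (b), the subgradients have a global bound $G'$. The subdifferential of $W(p_0,\cdot)$ takes only finitely many values, so all subgradients at non-minimizers have norm at least some $\epsilon>0$. Eqns. (1) and (11) give $|u|\le4\rho_0G'+\sqrt{2\Psi_0\lambda}$. If $\rho_0$ and $\lambda$ are both small, then $f$ is a minimizer, which is again a contradiction.

Thus $\lambda\ge\lambda_0$ for some constant $\lambda_0>0$. Let $G$ bound all subgradients on the ball of radius $\sqrt{2\Psi_0/\lambda_0}$.

*Step 2: the origin does not minimize $W(p_0,\cdot)$.* The origin lies in the closure of the cone $\mathcal A(p_0)$, which settles case (a). In case (b), $W(p_0,\cdot)$ is affine near the origin. If the origin were a minimizer, all nearby points would be minimizers, including points of $\mathcal A(p_0)$.

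*Step 3: $\alpha(o)$ is not close to a full tie.* Put $S(e)=\max_{a,b}\langle c_a-c_b,e\rangle$. This seminorm vanishes exactly on the subspace $Z=\{e:M(e)=\mathcal T\}$. We claim that $S(\alpha(o))\ge\gamma_1$ for some $\gamma_1>0$, once $\rho_0$ is small enough.

Otherwise there is a sequence of samples and tunings with $\rho_0\to0$ and $S(\alpha(o))\to0$. Pass to a subsequence along which the bounded quantities $f$, $u$ and $1/\lambda$ converge, say to $f_*$, $u_*$ and $t$. By Eqn. (11) and closedness of the subdifferential,
$$u_*\in Z,\qquad f_*=tu_*,\qquad -u_*\in\partial W(p_0,f_*).$$
Hence $W(p_0,f_*-u_*)\ge W(p_0,f_*)+|u_*|^2$. Tie-neutrality makes $W(p_0,\cdot)$ constant on $Z$, so $u_*=0$. Then $f_*=0$ is a minimizer, contrary to Step 2.

Finally, let $a^*$ minimize and $b^*$ maximize $\langle c_a,\alpha(o)\rangle$, and put $\gamma=\gamma_1/(\Gamma G)$. Under Eqn. (3),
$$\langle c_{b^*}-c_{a^*},\lambda\hat f(x)\rangle\ge\gamma_1k(x,o)-\frac{\Gamma G}m\sum_{i:x_i\ne o}k(x,x_i)>0 .$$
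Thus $a^*\notin M(\hat f(x))$. Decreasing $\rho_0$ if necessary completes the proof. □

### 6.3. Proof of Lemma 10

Take $a^*$ from Lemma 9. Since the tuning passes, Eqn. (3) fails at $o_{a^*}$. Every point of $U$ is farther from this probe than the anchor is, so
$$\gamma\,k(o_{a^*},o)\le2\rho^2+2\rho\,k(o_{a^*},o).$$
As $\rho\le\gamma/4$, we get $k(o_{a^*},o)\le4\rho^2/\gamma$.

Every $x\in U$ is also farther from the anchor than this probe is, so $k(x,o)\le4\rho^2/\gamma$. The anchor and the probes therefore contribute at most $G(4/\gamma+2)\rho^2$ to $\lambda\hat f(x)$ in Eqn. (1). The points of $U$ contribute at most $2G\rho$. Together with $\lambda\ge\lambda_0$, this gives both bounds. □

### 6.4. Proof of Lemma 11

Put $u=h\mu=\sqrt{\mu/m}$. The *cell* of a grid point $z'$ consists of $(\pm h,z')$ and their mirror images. Let $\xi_{z'}$ be the sum of $\|w_x-\mathbb Ew_x\|_1$ over these four points. The variables $\xi_{z'}$ are exchangeable, and $\mathbb E\,\xi_{z'}\le4|\mathcal Y|\sqrt H\,u$.

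We have $\mathbb E\delta_x=2uv$ at light points and $\mathbb E\delta_x=-2Huv$ at heavy points. Replacing the frequencies by their means thus makes $Q(x)$ equal to $3\tau u$ at light points and $-\tau Hu$ at heavy points. Moreover, $Q(x)$ is $C_3$-Lipschitz in $(w_x,w_{\bar x})$ for the $\ell_1$ norm, with $C_3$ independent of $H$, $\rho$ and $m$.

*Step 1: three events.* Since $m\mu\to\infty$ and $\mu\to0$, the central limit theorem shows that $\delta_{x_z}/u$ converges in law to $\zeta\sim N(2v,\operatorname{diag}(2p^\circ))$. Also, $h\|w_{\bar x_z}\|_1/u\to1$ in probability. Hence $Q(x_z)/u$ converges in law to
$$\langle c_a-c_b,g(\zeta)\rangle+\theta(\|\zeta\|_1+1).$$
This expression is negative at $\zeta=-v$, and $\zeta$ has full support. It is therefore negative with some probability $4c_0>0$, which does not depend on $H$ or $\rho$. The law of $Q(x_z)$ is the same for all $z$, so $\Pr[Q(x_z)\le0]\ge3c_0$ for all $z$ and large $m$.

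Order the cells in two ways: by increasing $|x_z-x_{z'}|$, and by decreasing $|x_z-\bar x_{z'}|$. In each order, the running averages of the exchangeable variables $\xi_{z'}$ form a reverse martingale. By Doob's inequality, they are all at most
$$t=4|\mathcal Y|\sqrt H\,u/c_0,$$
except with probability at most $c_0$. With probability at least $c_0$, this holds for both orders and $Q(x_z)\le0$. We work on that event. Since $n^{d-1}\mu\le\rho$,
$$\sum_{x\in P}\|\delta_x\|_1\le n^{d-1}\big(2\|v\|_1(1+H)u+t\big)\le C_2\rho h .$$

*Step 2: reduction to sets.* For every $k\in\mathcal K$ and $x\in P$,
$$k(x_z,x)-k(x_z,\bar x)=\int_0^1I\big[k(x_z,\bar x)\le s<k(x_z,x)\big]\,ds .$$
For each $s$, monotonicity of $\kappa$ shows that the indicated subset of $P$ is either empty or of the form
$$T=\{x\in P:|x_z-x|\le R<|x_z-\bar x|\}$$
for some $R\ge0$. It suffices to prove $\sum_{x\in T}Q(x)\le0$ for all these sets. Because $P$ and $\bar P$ are well separated, one of the two constraints in $T$ holds for all $x\in P$.

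*Step 3: counting heavy points.* Suppose that $T$ meets $j$ cells.

First let $T=\{x\in P:|x_z-\bar x|>R\}$. Its cells form an initial segment of the second order. In each cell the mirrored heavy point is farther from $x_z$ than the mirrored light point, so $T$ contains $j$ heavy points.

Next let $T=\{x\in P:|x_z-x|\le R\}$. If $R<2h$, then $T=\{x_z\}$, and $Q(x_z)\le0$ by Step 1. Otherwise its cells are those with $|z'-z|\le R$, which form an initial segment of the first order. Move each such $z'\ne z$ one grid step toward $z$, and leave $z$ fixed. The image $z''$ satisfies $|z''-z|^2+4h^2\le R^2$, so its heavy point belongs to $T$. Each image has at most $2d$ preimages, so $T$ contains at least $j/(2d)$ heavy points.

Apart from the case $T=\{x_z\}$, we therefore have
$$\sum_{x\in T}Q(x)\le j\,u\Big(3\tau-\frac{\tau H}{2d}+\frac{4C_3|\mathcal Y|\sqrt H}{c_0}\Big).$$
This is non-positive for a sufficiently large $H$ that does not depend on $\rho$ or $m$. □

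## 7. Conclusion and Future Work

For tuned, offset-free radial kernel machines, an inconsistent surrogate need not prevent convergence to the Bayes risk. For regular, tie-neutral surrogates outside the borderline cases, the gradient at the origin decides whether convergence is still possible, and inconsistency always costs exponentially many examples in the worst case. Table 1 collects the consequences.

Table 1: Existence of a tuning with each property, for $q\ge3$ and the losses specified in Sections 4 and 5.

| Criterion | Machine | Universally consistent | Dimension-free |
|---|---|---|---|
| partial ranking | univariate logistic or exponential, any prior | √ | √ |
| partial ranking | Eqn. (7), no prior or uniform prior | √ | × |
| partial ranking | Eqn. (7), non-uniform prior | × | × |
| hamming | Eqn. (8) without edges, any prior | √ | √ |
| hamming | Eqn. (8), some label with three or more neighbors | √ | × |
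| hamming | label powerset, argmax rule | × | × |
| hamming | label powerset, rule of Eqn. (10) | √ | not determined |

Several questions remain open. We have not classified borderline surrogates, or surrogates that are not smooth at the origin, such as the one-vs-all loss of Gao and Zhou (2013). The exponents $1/(d+1)$ and $1/(d+2)$ do not quite match. Our hard distributions are discrete, and the answer may change when the instances have a density, since a kernel with a narrow spike can then act as an additional regularizer (Haas et al., 2023). Finally, our lower bounds do not cover learned features, and it would be valuable to know what an inconsistent surrogate costs in neural networks and boosting.

## References

Bartlett, P. L., Jordan, M. I., McAuliffe, J. D., 2006. Convexity, classification, and risk bounds. Journal of the American Statistical Association 101, 138–156.

Bousquet, O., Elisseeff, A., 2002. Stability and generalization. Journal of Machine Learning Research 2, 499–526.

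Dembczyński, K., Kotłowski, W., Hüllermeier, E., 2012. Consistent multilabel ranking through univariate losses. In: Proceedings of the 29th International Conference on Machine Learning.

Devroye, L., Krzyżak, A., 1989. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. Journal of Statistical Planning and Inference 23, 71–82.

Doğan, Ü., Glasmachers, T., Igel, C., 2016. A unified view on multi-class support vector classification. Journal of Machine Learning Research 17.

Duchi, J. C., Mackey, L. W., Jordan, M. I., 2010. On the consistency of ranking algorithms. In: Proceedings of the 27th International Conference on Machine Learning, pp. 327–334.

Elisseeff, A., Weston, J., 2002. A kernel method for multi-labelled classification. In: Advances in Neural Information Processing Systems 14, pp. 681–687.

Fei, J., Luo, J., 2026. Common geodesics do not guarantee Fisher consistency of the structured SVM: Minimal counterexamples and a tree-metric classification. arXiv:2608.27203.

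Gao, W., Zhou, Z.-H., 2013. On the consistency of multi-label learning. Artificial Intelligence 199–200, 22–44.

Glasmachers, T., 2010. Universal consistency of multi-class support vector classification. In: Advances in Neural Information Processing Systems 23, pp. 739–747. Erratum, 2011.

Haas, M., Holzmüller, D., von Luxburg, U., Steinwart, I., 2023. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.

Hariharan, B., Zelnik-Manor, L., Vishwanathan, S., Varma, M., 2010. Large scale max-margin multi-label classification with priors. In: Proceedings of the 27th International Conference on Machine Learning, pp. 423–430.

Hastie, T., Rosset, S., Tibshirani, R., Zhu, J., 2004. The entire regularization path for the support vector machine. Journal of Machine Learning Research 5, 1391–1415.

Mao, A., Mohri, M., Zhong, Y., 2024. Multi-label learning with stronger consistency guarantees. arXiv:2407.13746.

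Nowak-Vila, A., Rudi, A., Bach, F., 2022. On the consistency of max-margin losses. In: Proceedings of the 25th International Conference on Artificial Intelligence and Statistics.

Radovanović, M., Nanopoulos, A., Ivanović, M., 2010. Hubs in space: Popular nearest neighbors in high-dimensional data. Journal of Machine Learning Research 11, 2487–2531.

Steinwart, I., 2005. Consistency of support vector machines and other regularized kernel classifiers. IEEE Transactions on Information Theory 51, 128–142.

Struminsky, K., Lacoste-Julien, S., Osokin, A., 2018. Quantifying learning guarantees for convex but inconsistent surrogates. In: Advances in Neural Information Processing Systems 31.

Taskar, B., Guestrin, C., Koller, D., 2004. Max-margin Markov networks. In: Advances in Neural Information Processing Systems 16.

Tewari, A., Bartlett, P. L., 2007. On the consistency of multiclass classification methods. Journal of Machine Learning Research 8, 1007–1025.

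van Rooyen, B., Menon, A. K., Williamson, R. C., 2015. Learning with symmetric label noise: The importance of being unhinged. In: Advances in Neural Information Processing Systems 28.

Wu, G., Li, C., Xu, K., Zhu, J., 2021. Rethinking and reweighting the univariate losses for multi-label ranking: Consistency and generalization. arXiv:2105.05026.

Zhang, T., 2004. Statistical analysis of some multi-category large margin classification methods. Journal of Machine Learning Research 5, 1225–1251.
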